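\documentclass[10pt,letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathit{Loss}}
\newcommand{\GD}{\mathit{GD}}

\begin{document}

\title{A Short Convergence Proof for Alternating Minimization in Graph-Based Rate Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan, Guo, Huang and Jin showed that graph entropy, rate-distortion functions and capacity-cost functions with side information can be computed by one alternating minimization algorithm, whose Lagrange multiplier is updated in every iteration.
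We give a short and self-contained proof of their convergence theorem in its original setting of finite alphabets, uniform initialization and exact multiplier updates.
The proof rests on one estimate of Csisz\'ar-Tusn\'ady type, which follows from a single application of Jensen's inequality.
Four substitutions in this estimate give the descent of the objective, the convergence rate, and the convergence of each of the two iterates.
Convexity of the problem, its optimality conditions and the optimality of the two half-steps are not used.
The theorem is obtained in a slightly stronger form: for every feasible loss level, the objective value after $n$ iterations is within $(\log|\cU|)/n$ of the optimum, where $\cU$ is the alphabet of the auxiliary random variable.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} limits of coding with side information are optimal values of a difference of two mutual informations.
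Examples are the Wyner-Ziv rate-distortion function~\cite{WZ}, the Gelfand-Pinsker capacity~\cite{GP} and the conditional graph entropy~\cite{OR}.
Yuan, Guo, Huang and Jin~\cite{YGHJ} wrote all of them as one optimization problem on a bipartite graph with a loss constraint, and solved it by their Flexible Alternating Minimization Algorithm.
Their main result~\cite[Theorem~5]{YGHJ} makes three assertions.
The iterates converge to an optimal solution.
The smallest Lagrangian gap among the first $n$ iterates is $O(\log|\cU|/n)$.
At the two extreme loss levels, the objective gap of the $n$-th iterate is also $O(\log|\cU|/n)$.

In this work, we show that all three assertions are consequences of one elementary estimate.

\subsection{Previous Methods}
The algorithm descends from those of Arimoto~\cite{Arimoto} and Blahut~\cite{Blahut}.
Arimoto bounded the error by a telescoping sum of Kullback-Leibler (K-L) divergences, and proved convergence of the iterates by measuring the divergence from a limit point.
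Csisz\'ar and Tusn\'ady~\cite{CT} built a general theory on the three-point and four-point properties.
These properties were verified for conditional graph entropy in~\cite{HNB}, and the resulting five-point property was shown to give an $O(1/n)$ rate in~\cite{LAF}.

For the classical rate-distortion function, algorithms that update the multiplier were analyzed in~\cite{Hayashi,Chen}, and minimization under linear equality constraints was treated in~\cite{HayashiMix}.
Another approach regards Blahut-Arimoto iterations as mirror descent and uses convexity and relative smoothness~\cite{HSF}.
A recent short proof of this kind, for convex wiretap objectives without a loss constraint, is given in~\cite[Theorems~2.2 and~2.6]{SH}.
These analyses establish descent by one argument and the comparison with an optimal point by another.

The proof in~\cite[Appendices~J and~K]{YGHJ} follows the Lagrangian at the unknown optimal multiplier, while the algorithm runs with a different multiplier.
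The mismatch creates a cross term, whose sign is determined by a case analysis of the Karush-Kuhn-Tucker (KKT) conditions.
The argument takes five lemmas and two corollaries, besides the convexity of the problem.

\subsection{Our Contributions}
As in~\cite[Theorem~5]{YGHJ}, the alphabets are finite, the initialization is uniform, and the equation for the multiplier is solved exactly. The accelerated algorithm with deflation is not considered. Our contributions are as follows.

1) We derive the whole theorem from one estimate (Lemma~\ref{lem:key}), which compares the current value with an arbitrary feasible point.
No separate descent lemma is needed, the optimal multiplier plays no role in the analysis of the iteration, and all loss levels are treated together.

2) We bound the objective gap of the last iterate by $(\log|\cU|)/n$ at every feasible loss level.
Both rate assertions of~\cite{YGHJ} follow at once.
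An example shows that the constant $1$ in this bound cannot be lowered uniformly over all problems and all $n$.

3) The second iterate of the algorithm is a posterior distribution, so its convergence requires the denominators to stay away from zero.
This point is left implicit in~\cite{YGHJ}. We obtain it from the same estimate.

\subsection*{Notations}
Logarithms are natural, $0\log 0=0$ and $0^0=1$.
Expectations run over outcomes of positive probability, and marginals of a distribution are indicated by their arguments.
The K-L divergence is denoted by $D(P\|P')$.
Besides Jensen's inequality for the logarithm, we use only Pinsker's inequality $D(P\|P')\ge\frac12\|P-P'\|_1^2$, which includes the nonnegativity of the divergence.

\section{The Graph-Based Problem and the Algorithm}
\label{sec:pro}
This section recalls the problem and the algorithm of~\cite{YGHJ}.

\subsection{The Optimization Problem}
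Let $\cV,\cU,\cW$ be finite sets and let $\cE\subseteq\cV\times\cU$ be a set of edges such that every $\cE_v=\{u:(v,u)\in\cE\}$ is nonempty.
We are given a distribution $p(v)>0$ on $\cV$ and, for each edge $(v,u)$, a distribution $p(w|u,v)$ on $\cW$ and a loss $\tilde l(v,u)\in[0,\infty)$.

Throughout, $\bq=(q(u|v))$ is a conditional distribution supported on $\cE$.
It induces the distribution
\[
P_{\bq}(v,u,w)=p(v)\,q(u|v)\,p(w|u,v)
\]
of $(V,U,W)$, with expectation $\E_{\bq}$.
For any nonnegative array $\br=(r(u|w))$, define
\[
\Loss(\bq)=\E_{\bq}\,\tilde l(V,U),\qquad
\GD(\bq\|\br)=\E_{\bq}\log\frac{q(U|V)}{r(U|W)}\in(-\infty,\infty].
\]
We call $\bq$ \emph{feasible} if $\Loss(\bq)\le L$, and we call $(\bq,\br)$ a \emph{feasible pair} if in addition $\br$ is a conditional distribution. The problem is
\begin{equation}\label{eq:problem}
T(L)=\inf\big\{\GD(\bq\|\br):(\bq,\br)\text{ is a feasible pair}\big\}.
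\end{equation}
The expected loss ranges between
\[
L_{min}=\sum_v p(v)\min_{u\in\cE_v}\tilde l(v,u)
\quad\text{and}\quad
L_{Max}=\sum_v p(v)\max_{u\in\cE_v}\tilde l(v,u).
\]
We assume $L\ge L_{min}$, since otherwise nothing is feasible.
Then $T(L)$ is finite, because $r\le1$ gives $\GD(\bq\|\br)\ge-\log|\cU|$.

\begin{remark}
For a conditional distribution $\br$, the value $\GD(\bq\|\br)$ equals $I(U;V)-I(U;W)$ plus the conditional divergence of $P_{\bq}(u|w)$ from $r(u|w)$.
Thus solving~\eqref{eq:problem} also minimizes $I(U;V)-I(U;W)$ under the loss constraint.
\end{remark}

Two reductions are made before the algorithm starts.
First, if $L=L_{min}$, only the edges $(v,u)$ that minimize $\tilde l(v,\cdot)$ on $\cE_v$ are kept.
This does not change the feasible set, and afterwards every $\bq$ is feasible.
Second, a letter $w$ is deleted if $p(w|u,v)=0$ for all remaining edges, since it affects neither the objective nor the updates.
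From now on, $\cE$ and $\cW$ denote the reduced sets.

Finally, let $F_s(\bq,\br)=\GD(\bq\|\br)+s\,\Loss(\bq)$.
A \emph{Lagrange multiplier} of~\eqref{eq:problem} is a number $s^*\ge0$ with
\begin{equation}\label{eq:multiplier}
\min_{\bq,\br}F_{s^*}(\bq,\br)=T(L)+s^*L,
\end{equation}
where the minimum is over conditional distributions, without the loss constraint.
The multiplier in~\cite[Theorem~5]{YGHJ} is of this kind.
For $L_{min}<L<L_{Max}$, it is chosen so that an optimal pair minimizes $F_{s^*}$ and satisfies complementary slackness. At the two extreme loss levels it is $0$.

\subsection{The Flexible Alternating Minimization Algorithm}
Write $P_n=P_{\bq^{(n)}}$.

\begin{definition}[{\cite[Algorithm~1]{YGHJ}}]\label{def:alg}
Start from $q^{(1)}(u|v)=1/|\cE_v|$ for $u\in\cE_v$. For $n\ge1$, set
\begin{align}
r^{(n)}(u|w)&=\frac{P_n(u,w)}{P_n(w)},\label{eq:r}\\
q^{(n+1)}(u|v)&=\frac{e^{-s\tilde l(v,u)}}{Z_n(v)}\prod_{w}r^{(n)}(u|w)^{p(w|u,v)},\qquad (v,u)\in\cE,\label{eq:q}
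\end{align}
where $Z_n(v)$ is the normalizing constant and $s=s^{(n+1)}$ is chosen as follows.
\begin{enumerate}[i)]
\item If $s=0$ makes $\bq^{(n+1)}$ feasible, take $s=0$.
\item Otherwise, take $s>0$ such that $\Loss(\bq^{(n+1)})=L$.
\end{enumerate}
\end{definition}

For $L=L_{min}$ or $L=L_{Max}$, case i) always occurs, so this definition covers both branches of the algorithm in~\cite{YGHJ}.

The iteration is well defined.
If $\bq^{(n)}$ is positive on $\cE$, then every $P_n(w)$ is positive, and so is every factor in~\eqref{eq:q}.
Hence $\bq^{(n+1)}$ is positive on $\cE$.
In case ii) we have $L>L_{min}$, and a root exists because the loss of~\eqref{eq:q} is continuous in $s$ and tends to $L_{min}$ as $s\to\infty$.
In both cases $\bq^{(n+1)}$ is feasible, and
\begin{equation}\label{eq:slack}
s^{(n+1)}\Loss(\bq)\le s^{(n+1)}L=s^{(n+1)}\Loss(\bq^{(n+1)})
\qquad\text{for every feasible }\bq.
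\end{equation}

\section{Analysis of the Algorithm and Comparisons with Previous Proofs}
\label{sec:analysis}

\subsection{Convergence of the Algorithm}
Denote the value returned after $n$ iterations by
\[
T_n=\GD(\bq^{(n+1)}\|\br^{(n)}).
\]

\begin{theorem}\label{thm:main}
Let $L\ge L_{min}$. The iterates of Definition~\ref{def:alg} have the following properties.
\begin{enumerate}[i)]
\item The sequence $T_n$ is non-increasing, and for every $n\ge1$,
\[
0\le T_n-T(L)\le\frac{\log|\cU|}{n}.
\]
\item The pairs $(\bq^{(n+1)},\br^{(n)})$ converge to an optimal solution $(\bq^0,\br^0)$ of~\eqref{eq:problem}.
\item For every Lagrange multiplier $s^*$ and every $n\ge1$,
\[
0\le F_{s^*}(\bq^{(n+1)},\br^{(n)})-\min_{\bq,\br}F_{s^*}(\bq,\br)\le\frac{\log|\cU|}{n}.
\]
\end{enumerate}
\end{theorem}

This contains~\cite[Theorem~5]{YGHJ}, where i) is asserted for $L\in\{L_{min},L_{Max}\}$ and iii) for the best of the first $n$ iterates, both in $O(\cdot)$ form.

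To state the estimate behind the theorem, let
\[
D_n(\bq)=D(P_{\bq}\|P_n)=\E_{\bq}\log\frac{q(U|V)}{q^{(n)}(U|V)}.
\]
This quantity is nonnegative, and it is finite because $\bq^{(n)}$ is positive on $\cE$.

\begin{lemma}\label{lem:key}
Let $n\ge1$, let $\bq$ be feasible, and let $\br$ be a nonnegative array with
\begin{equation}\label{eq:mass}
\sum_{u,w}P_n(w)\,r(u|w)\le1.
\end{equation}
Then
\begin{equation}\label{eq:key}
T_n-\GD(\bq\|\br)\le D_n(\bq)-D_{n+1}(\bq).
\end{equation}
In particular, \eqref{eq:key} holds for every feasible pair.
\end{lemma}

Lemma~\ref{lem:key} is proved in Appendix~\ref{app:lemma}.
Theorem~\ref{thm:main} is then proved in Appendix~\ref{app:theorem} by making the following four substitutions in~\eqref{eq:key}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Choice of $(\bq,\br)$ & Consequence\\
\hline
the previous iterate $(\bq^{(n)},\br^{(n-1)})$ & $T_n$ is non-increasing\\
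any fixed feasible pair & $T_n-T(L)\le(\log|\cU|)/n$\\
a limit point of the iterates & $\bq^{(n)}$ converges\\
$\bq=\bq^{(2)}$ and $r(u|w)$ proportional to $1/P_n(w)$ & $\br^{(n)}$ converges\\
\hline
\end{tabular}
\end{center}

\begin{remark}
The last substitution addresses a real issue, because the posterior need not have a limit when $\bq$ does.
For example, let $V$ be constant, $\cU=\{0,1,2\}$ and $W=\min\{U,1\}$.
Then $P_{\bq}(U=1|W=1)=q(1)/(q(1)+q(2))$ has no limit as $q(0)\to1$.
We exclude such behavior by showing that every $P_n(w)$ has a positive limit.
For ordinary channel capacity, positivity of the optimal output distribution is classical and is derived from the optimality conditions~\cite[Section~4.5]{Gallager}.
\end{remark}

\subsection{Comparisons with Previous Proofs}
The closest earlier arguments are those of~\cite{CT,HNB}.
When $\br$ is a conditional distribution, \eqref{eq:key} is the inequality obtained by adding their three-point and four-point properties.
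Our use of Jensen's inequality is the computation in~\cite[Proposition~14]{HNB}, which also occurs in~\cite[Appendix~K]{YGHJ}.
The telescoping sum and the limit point argument are due to Arimoto~\cite{Arimoto}.
Obtaining descent by inserting the previous iterate is familiar from proximal gradient methods~\cite{BT}, and last-iterate bounds for related problems appear in~\cite{Chen,HayashiMix,HSF,LAF,SH}.
The simplification lies in what can be left out.

1) Compared with~\cite{YGHJ}, we test the iterates against feasible points instead of minimizers of $F_{s^*}$.
The multiplier in use is then removed by~\eqref{eq:slack}, which is just the update rule.
The cross term, the KKT analysis and the separate treatment of the extreme loss levels all disappear.

2) The shorter arguments for related problems, if adapted to~\eqref{eq:problem}, rely on two bounds besides the identity for the $\bq$-step.
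One gives descent: the optimality of the $\br$-step in~\cite{CT,HNB,Chen}, or the majorization inequality in~\cite{HayashiMix,HSF,SH}.
The other gives the comparison with the optimum: a four-point inequality, or convexity of the objective.
Here a single bound serves both purposes.
We never show that~\eqref{eq:r} or~\eqref{eq:q} minimizes anything, and no gradient is computed.

3) When the distribution of $W$ depends on $\bq$, those arguments would still need a further ingredient for the convergence of $\br^{(n)}$.
Lemma~\ref{lem:key} already contains it.
Its proof uses only~\eqref{eq:mass}, so $\br$ is allowed to be large where $P_n(w)$ is small.

\section{An Example and Discussions}
The following example, which is not needed for the proof, shows that the short argument loses nothing in the worst-case constant.

Fix integers $m\ge3$ and $K\ge1$.
Let $V$ be uniform on $\cV=\{1,\dots,m\}$, let $W$ be constant, and let $\tilde l=0$ and $L=0$.
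Take $\cU=\{0\}\cup(\cV\times\{1,\dots,K\})$.
Join $0$ to every $v$, and join $(i,k)$ to every $v\ne i$, so that each $v$ has degree $d=1+(m-1)K$.
Here $\GD\ge0$ on feasible pairs, and the constant choice $U=0$ gives $T(0)=0$.

Put $\rho_n=r^{(n)}(0)$, so that $\rho_1=1/d$.
By symmetry, every $Z_n(v)$ equals $z_n=1-(1-\rho_n)/m$.
Hence~\eqref{eq:r} and~\eqref{eq:q} give
\[
T_n=-\log z_n\ge\frac{1-\rho_n}{m},\qquad
\rho_{n+1}=\frac{\rho_n}{z_n}\le\rho_n\,e^{1/(m-1)}.
\]
For $n=\lceil(m-2)\log d\rceil$ we get $\rho_n\le d^{-1/(m-1)}$, and therefore
\[
n\big(T_n-T(0)\big)\ge\Big(1-\frac2m\Big)\big(1-d^{-1/(m-1)}\big)\log d.
\]
As $K\to\infty$, the right side divided by $\log|\cU|$ tends to $1-2/m$.
Since $m$ is arbitrary, the bound in Theorem~\ref{thm:main}~i) cannot be multiplied by any absolute constant smaller than $1$.

\appendices

\section{Proof of Lemma~\ref{lem:key}}
\label{app:lemma}
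Inside expectations, we omit the arguments $(U|V)$ and $(U|W)$.
Taking logarithms in~\eqref{eq:q} and averaging under $P_{\bq}$ gives, for every $\bq$,
\[
\E_{\bq}\log\frac{q^{(n+1)}}{r^{(n)}}=-s^{(n+1)}\Loss(\bq)-\sum_v p(v)\log Z_n(v).
\]
For $\bq=\bq^{(n+1)}$ the left side is $T_n$, and by~\eqref{eq:slack} no feasible $\bq$ makes the right side smaller.
We may assume $\GD(\bq\|\br)<\infty$, since otherwise~\eqref{eq:key} is trivial.
Then all the logarithms below are finite, and
\[
T_n\le\E_{\bq}\log\frac{q^{(n+1)}}{r^{(n)}}
=\GD(\bq\|\br)+D_n(\bq)-D_{n+1}(\bq)+\E_{\bq}\log\frac{q^{(n)}\,r}{q\,r^{(n)}}.
\]
The last term is at most $0$ by Jensen's inequality, because~\eqref{eq:r} and~\eqref{eq:mass} give
\[
\E_{\bq}\,\frac{q^{(n)}\,r}{q\,r^{(n)}}
\le\sum_{u,w:\,P_n(u,w)>0}P_n(u,w)\,\frac{r(u|w)}{r^{(n)}(u|w)}
\le\sum_{u,w}P_n(w)\,r(u|w)\le1.
\]
This proves~\eqref{eq:key}. \hfill$\blacksquare$

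\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
Each $(\bq^{(n+1)},\br^{(n)})$ is a feasible pair, so $T_n\ge T(L)$.

\textbf{Descent: }
For $n\ge2$, take $(\bq,\br)=(\bq^{(n)},\br^{(n-1)})$ in~\eqref{eq:key}.
Since $D_n(\bq^{(n)})=0$, we get $T_n-T_{n-1}\le-D_{n+1}(\bq^{(n)})\le0$.

\textbf{Rate: }
Fix a feasible pair with $\GD(\bq\|\br)<\infty$ and sum~\eqref{eq:key} over the first $n$ iterations.
By descent and $q^{(1)}\ge1/|\cU|$ on $\cE$,
\[
n\big(T_n-\GD(\bq\|\br)\big)\le D_1(\bq)-D_{n+1}(\bq)\le\log|\cU|.
\]
Optimizing over the pair proves i).
Part iii) follows, since by~\eqref{eq:multiplier} the Lagrangian gap equals
\[
T_n-T(L)+s^*\big(\Loss(\bq^{(n+1)})-L\big)\le T_n-T(L).
\]

\textbf{Convergence of $\bq^{(n)}$: }
The feasible pairs form a compact set. Let $(\bq^0,\br^0)$ be a limit point of $(\bq^{(n+1)},\br^{(n)})$.
On this set $\GD$ is lower semicontinuous, because $a\log a$ is continuous on $[0,1]$ and $a\log(1/b)$ is lower semicontinuous on $[0,1]^2$.
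Hence $\GD(\bq^0\|\br^0)\le\lim_n T_n=T(L)$, so the pair is optimal.
With this pair, the left side of~\eqref{eq:key} is nonnegative, so $D_n(\bq^0)$ is non-increasing.
It tends to $0$ along a subsequence on which $\bq^{(n)}\to\bq^0$, and thus along the whole sequence.
By Pinsker's inequality $P_n\to P_{\bq^0}$, and $p(v)>0$ gives $\bq^{(n)}\to\bq^0$.

\textbf{Convergence of $\br^{(n)}$: }
Suppose that $P_n(w_0)\to0$ for some $w_0\in\cW$.
Take $\bq=\bq^{(2)}$, which is feasible and has $P_{\bq}(w_0)>0$, and take $r(u|w)=1/(|\cU||\cW|P_n(w))$, which satisfies~\eqref{eq:mass}.
Dropping nonpositive terms from $\GD(\bq\|\br)$, we obtain from~\eqref{eq:key}
\[
D_{n+1}(\bq)-D_n(\bq)\le\log(|\cU||\cW|)+P_{\bq}(w_0)\log P_n(w_0)-T(L)\longrightarrow-\infty.
\]
This is impossible, because $D_n(\bq)\ge0$ for all $n$.
So every denominator in~\eqref{eq:r} has a positive limit, and $\br^{(n)}$ converges, necessarily to its limit point $\br^0$.
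This proves ii). \hfill$\blacksquare$

\end{document}
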